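# Optimal Admission Control for a Parallel-Server Loss Channel with Two Unequal Service Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** *Dai and Feng proved that a two-class loss channel with a common service rate and a structured concave payment has an optimal threshold policy, whose thresholds fall by zero or one unit per customer of the other class. They conjectured the same for unequal rates. We extend their full conclusion to unequal rates under one explicit lower bound on the curvature of the payment in the faster class. The bound vanishes at equal rates, can be taken independent of the arrival rates, and is exact for the structure of the value function in a family of quadratic payments. For linear payments we prove that monotone thresholds are optimal when the faster class is sufficiently more valuable. We also disprove the conjecture for every pair of unequal rates and every channel with at least four servers, already with linear payments. With a nonlinear payment and enough servers, the threshold form itself can fail.*

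**Keywords** *Markov decision process; Admission control; Loss system; Class-dependent service rate; Threshold policy; Concavity*

## 1. Introduction

Parallel servers without waiting room are a standard model of communication links and rental fleets. With a common service rate and fixed rewards, optimal admission depends only on the number of busy servers (Miller [5]). Dai and Feng [2] allowed a nonlinear payment rate depending on the numbers of customers of two classes. Their main result, Theorem 3.1 of [2], states that the optimal value function inherits three second-order inequalities from the payment. Each class is then admitted up to a threshold on its own population, and this threshold falls by zero or one unit per customer of the other class. Their proof needs a common service rate, and in their Section 6 they conjecture that this assumption can be removed.

For unequal rates, the closest work concerns linear rewards. Altman, Jiménez and Koole [1], Örmeci, Burnetas and van der Wal [6], and Savin et al. [9] use submodularity of the value function to obtain a threshold on the population of the *other* class; see also [7]. A threshold on a class's own population is usually derived from concavity. In [6] this further monotonicity is obtained only under conditions that its authors call very restrictive.

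This paper gives two positive and two negative results.

* Theorem 3.1 proves the whole conclusion of [2] for unequal rates under a curvature condition. It contains the theorem of [2] as the case of equal rates. The new step is to propagate an *upper* bound on the mixed second difference along with the three inequalities.
* Theorem 3.2 gives monotone thresholds for linear payments when the faster class is sufficiently more valuable. It places no restriction on the arrival rate of the slower class or on the ratio of the service rates.
* Theorem 3.3 shows that, with at least four servers, the conclusion of [2] holds for all admissible data if and only if the rates are equal. It also shows that concavity fails in the linear model of [6].
* Theorem 3.4 shows that, with a nonlinear payment and enough servers, either class can lose its threshold altogether.

We use uniformization (Lippman [4]) and treat one event operator at a time, as in Koole [3] and in [2].

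Section 2 describes the model, Section 3 gives the results, and Section 4 works out examples. The longer proofs are in Section 5, and Section 6 lists open questions.

## 2. Model Formulation

Once the routing probabilities in [2] are fixed, each channel is a separate control problem. We therefore consider one channel with $n\ge2$ servers and no buffer. Class $i\in\{1,2\}$ has exponential service times of rate $\mu_i>0$, labelled so that

$$\delta\equiv\mu_2-\mu_1\ge0 .$$

Write $|x|=x_1+x_2$ and $S_r=\{x\in\mathbb Z_+^2:|x|\le r\}$. The state $X(t)\in S_n$ counts the customers of each class in service. Throughout, $\{i,j\}=\{1,2\}$.

Customers arrive in finitely many independent Poisson streams. Stream $k$ has rate $\lambda_k\ge0$, class $i_k$ and rejection penalty $l_k\in\mathbb R$. In the *two-stream model*, which is that of [2], stream $i$ carries class $i$. For a discount rate $\alpha>0$, let

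$$v^*(x)=\sup_\pi E_x^\pi\Big[\int_0^\infty e^{-\alpha t}h(X(t))\,dt-\sum_k l_k\int_0^\infty e^{-\alpha t}\,dN_k(t)\Big].$$

Here $N_k$ counts the rejections of stream $k$, and $h$ is the payment rate net of any fixed cost.

**Remark 2.1** Add $t$ to every penalty of class $i$ and subtract $(\alpha+\mu_i)tx_i$ from $h$. This changes $v^*$ by $-tx_i$ plus a constant and leaves the optimal decisions unchanged. Hence all penalties in our counterexamples can be made positive by a linear change of $h$.

Let $\Delta_iv(x)=v(x+e_i)-v(x)$. On $S_{n-2}$ define

$$Bv=-\Delta_1\Delta_2v,\qquad U_iv(x)=\Delta_iv(x+e_j)-\Delta_iv(x+e_i),$$

and put

$$\mathcal A=\{v:\ Bv\ge0,\ U_1v\ge0,\ U_2v\ge0\}.$$

Since $-\Delta_i\Delta_iv=Bv+U_iv$, functions in $\mathcal A$ are concave in each coordinate. Thus $\mathcal A$ is the class defined by (10)–(12) of [2].

The policy properties of interest are the following, for each stream $k$ with class $i=i_k$.

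* **(P1)** There are thresholds $a_k(x_j)\in\{-1,\dots,n-1-x_j\}$ such that the stream is accepted at $x\in S_{n-1}$ exactly when $x_i\le a_k(x_j)$.
* **(P2)** $a_k(x_j+1)\le a_k(x_j)$.
* **(P3)** $a_k(x_j+1)\ge a_k(x_j)-1$.

## 3. The Optimality Equation and the Structure of the Optimal Policy

Given $v$, let $g_k=\Delta_{i_k}v+l_k$ on $S_{n-1}$. Let $G_k=g_k^+$ on $S_{n-1}$ and $G_k=0$ when $|x|=n$. Put $\Lambda=\sum_k\lambda_k$ and $\gamma=n\mu_2$, and define

$$T_kv=v-l_k+G_k,\qquad Dv(x)=\sum_{i=1}^2\mu_ix_i\big(v(x-e_i)-v(x)\big),\qquad Q=\gamma+D,$$

$$Tv=\frac{h+\sum_k\lambda_kT_kv+Qv}{\alpha+\Lambda+\gamma}.$$

Terms with a zero coefficient are omitted throughout. The first lemma is the standard theory of finite discounted decision processes ([4]; [8], Chapters 6 and 11).

**Lemma 3.1** *The operator $T$ is a monotone contraction with fixed point $v^*$, which depends continuously on the data. A stationary policy is optimal if and only if each stream of positive rate is accepted where $g_k>0$ and rejected where $g_k<0$, with $g_k$ computed from $v^*$.*

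**Lemma 3.2** *If $v^*\in\mathcal A$, the optimal policy that accepts exactly when $g_k>0$ satisfies (P1)–(P3).*

**Proof.** For $v\in\mathcal A$, $i=i_k$ and $x\in S_{n-2}$,

$$g_k(x+e_i)\le g_k(x+e_j)\le g_k(x).\tag{1}$$

So the acceptance set is closed under decreasing either coordinate, which gives (P1) and (P2). Acceptance at $x+e_i$ implies acceptance at $x+e_j$, which gives (P3). □

The first assertion of the next lemma is contained in the proof of Lemma 3.4 of [2]. The bound (2) is the addition we need. The whole lemma is proved in Section 5.1.

**Lemma 3.3** *Let $v\in\mathcal A$ and $i=i_k$. Then $T_kv\in\mathcal A$, $\Delta_rT_kv\le\Delta_rv$ for $r=1,2$, and*

$$BT_kv(x)\le\begin{cases}\max\{Bv(x),\,Bv(x+e_i)\},&|x|<n-2,\\ \max\{Bv(x),\,g_k(x+e_i)\},&|x|=n-2.\end{cases}\tag{2}$$

**Lemma 3.4** *For every $v$,*

$$\Delta_iQv=(Q-\mu_i)\Delta_iv,\qquad BQv=(Q-\mu_1-\mu_2)Bv,$$

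$$U_1Qv=(Q-2\mu_1)U_1v+\delta Bv,\qquad U_2Qv=(Q-2\mu_2)U_2v-\delta Bv.\tag{3}$$

*For $r\in\{1,2\}$ and $t\le r\mu_2$, the operator $Q-t$ acts on functions on $S_{n-r}$ as a nonnegative matrix with row sums $\gamma-t$.*

**Proof.** Direct subtraction gives $\Delta_iD=(D-\mu_i)\Delta_i$. Applying this twice and using $U_i=-\Delta_i\Delta_i-B$ gives the identities. On $S_{n-r}$ the diagonal entry $\gamma-t-\mu_1x_1-\mu_2x_2$ is nonnegative. □

The only harmful term is $-\delta Bv$ in (3), so we need an upper bound on $Bv$. Let $w=(\alpha-D)^{-1}h$, the value of the channel with no arrivals. For $h\in\mathcal A$ put

$$b=\max_{S_{n-2}}Bh,\qquad M_k=l_k+\max_{|x|=n-1}\Delta_{i_k}w(x).$$

Let $\beta\ge0$ be the unique solution of

$$(\alpha+\mu_1+\mu_2)\beta=b+\sum_k\lambda_k(M_k-\beta)^+.\tag{4}$$

Since $(\alpha+\mu_i-D)\Delta_iw=\Delta_ih\le\Delta_ih(0)$, we have, for all arrival rates,

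$$\beta\le\max\Big\{\frac b{\alpha+\mu_1+\mu_2},\ \max_kM_k\Big\},\qquad M_k\le l_k+\frac{\Delta_{i_k}h(0)}{\alpha+\mu_{i_k}}.\tag{5}$$

**Theorem 3.1** *Suppose that $h\in\mathcal A$ and*

$$U_2h(x)\ge(\mu_2-\mu_1)\,\beta\qquad\text{for all }x\in S_{n-2}.\tag{6}$$

*Then $v^*\in\mathcal A$ and $Bv^*\le\beta$. Consequently there is an optimal policy satisfying (P1), (P2) and (P3).*

**Proof.** Consider the closed set

$$\mathcal V=\{v\in\mathcal A:\ Bv\le\beta,\ \Delta_1v\le\Delta_1w,\ \Delta_2v\le\Delta_2w\}.$$

It contains every linear function with sufficiently negative slopes. Let $v\in\mathcal V$ and $Z=\alpha+\Lambda+\gamma$. Lemmas 3.3 and 3.4 give $BTv\ge0$ and $U_1Tv\ge0$. They also give

$$Z\,U_2Tv\ge U_2h-\delta Bv\ge U_2h-\delta\beta\ge0$$

and

$$Z\,\Delta_iTv\le\Delta_ih+\Lambda\Delta_iw+(Q-\mu_i)\Delta_iw=Z\,\Delta_iw .$$

Finally, $g_k\le M_k$ when $|x|=n-1$, so (2) gives $BT_kv\le\beta+(M_k-\beta)^+$. By (4),

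$$Z\,BTv\le b+\Lambda\beta+\sum_k\lambda_k(M_k-\beta)^++(\gamma-\mu_1-\mu_2)\beta=Z\beta .$$

Thus $T\mathcal V\subseteq\mathcal V$, and $v^*\in\mathcal V$ by Lemma 3.1. Lemma 3.2 completes the proof. □

**Remark 3.1** If $\mu_1=\mu_2$, every $h\in\mathcal A$ satisfies (6), and we recover Theorem 3.1 of [2]. If $h=F(|x|)+f_1(x_1)+f_2(x_2)$ with concave $F,f_1,f_2$, then (6) says that the second differences of $f_2$ are at most $-\delta\beta$.

Linear payments have $U_2h=0$ and need a different argument. Let $E_z$ be the Erlang loss probability for $z$ servers and offered load $\lambda_2/\mu_1$, so that

$$E_0=1,\qquad \frac1{E_z}=1+\frac{z\mu_1}{\lambda_2E_{z-1}}.\tag{7}$$

**Theorem 3.2** *In the two-stream model let $h=\rho_1x_1+\rho_2x_2$ and $\lambda_2>0$, and put $r_i=l_i+\rho_i/(\alpha+\mu_i)$. Suppose that*

$$(r_2-r_1)\big(1-E_n/E_{n-1}\big)\ge2r_1>0.\tag{8}$$

*Then $v^*$ is submodular and concave in $x_1$. There is an optimal policy that accepts class 2 whenever a server is free and satisfies (P1) and (P2).*

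Identifying an always-accepted class through bounds on opportunity costs is an idea of [6] and [9]. We do not claim that the region (8) contains the one treated in [6].

The last two theorems show that some additional hypothesis is unavoidable.

**Theorem 3.3** *Let $n\ge4$, $\alpha>0$ and $\mu_1<\mu_2$ be arbitrary, and let $j$ be either class. Each of the following occurs for some linear $h$, some penalties and some positive arrival rates.*

1. *In the two-stream model, $v^*$ is not concave in $x_j$.*
2. *In the two-stream model, no optimal policy satisfies both (P1) and (P3).*
3. *With three streams, every optimal stationary policy rejects a certain stream of class $j$ when the channel is empty and accepts it in state $e_j$.*

*Hence, for $n\ge4$, an optimal policy with (P1)–(P3) exists for all $h\in\mathcal A$, all arrival rates and all penalties if and only if $\mu_1=\mu_2$.*

**Theorem 3.4** *Let $\mu_1<\mu_2$. Suppose either that $j=2$ and*

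$$(n-1)(\mu_2-\mu_1)>\alpha+2\mu_2,\tag{9}$$

*or that $j=1$ and $n$ is sufficiently large. Then there is a two-stream model with $h\in\mathcal A$ and positive arrival rates in which every optimal stationary policy rejects class $j$ at $(n-2)e_i$ and accepts it at $(n-2)e_i+e_j$. In particular, no optimal policy satisfies (P1).*

Theorems 3.2–3.4 are proved in Section 5.

## 4. Numerical Examples

**Example 4.1 (Condition (6) can be exact.)** Let

$$h=\rho_1x_1+\rho_2x_2-\tfrac12\big(q_1x_1^2+2bx_1x_2+q_2x_2^2\big),\qquad q_1,q_2\ge b>0 .$$

Then $Bw=b/(\alpha+\mu_1+\mu_2)$ and $-\Delta_i\Delta_iw=q_i/(\alpha+2\mu_i)$. Assume that $M_k\le Bw$ for all $k$, which holds once $n$ is large. Then $\beta=Bw$, and (6) reads

$$\frac{q_2}{b}\ge\frac{\alpha+2\mu_2}{\alpha+\mu_1+\mu_2}.\tag{10}$$

This is the inequality $U_2w\ge0$, and $v^*\to w$ as the arrival rates tend to zero. So, in this family, $v^*\in\mathcal A$ for all arrival rates if and only if (10) holds.

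**Example 4.2** Take the payment of Example 4.2 of [2],

$$h=2000\big(2500-6(x_1-4)^2-10(x_2-11)^2\big).$$

Use the data of their unequal-rate Example 4.6: $n=19$, $\alpha=0.1$, $\mu_1=0.3/19$, $\mu_2=0.5/19$, $l_1=200$ and $l_2=400$. Here $b=0$ and $U_2h=40000$, while (5) gives $\delta\beta<35005$. Theorem 3.1 therefore applies for all arrival rates.

The same data satisfy (9), since $3.6/19>2.9/19$. So for another payment in $\mathcal A$, with suitable penalties and arrival rates, this channel has no optimal threshold policy.

**Example 4.3** By (7), $E_n/E_{n-1}\le\lambda_2/(n\mu_1)$. Thus (8) holds whenever $\lambda_2\le(1-\varepsilon)n\mu_1$ and $r_2\ge(1+2/\varepsilon)r_1>0$ for some $\varepsilon\in(0,1)$. For instance, $\lambda_2\le n\mu_1/2$ and $r_2\ge5r_1>0$ suffice, for all $n$, $\lambda_1$ and $\mu_2\ge\mu_1$.

**Example 4.4** Let $n=4$, $\alpha=\mu_1=1$, $\mu_2=5$, $l_1=0$ and $l_2=1/16$. Let $h$ equal $-\lambda_1^3/30$ when the channel is empty, $-1$ when it is full, and $0$ otherwise. For $\lambda_2=0$ and $\lambda_1\to\infty$, the computation in Section 5.5 gives

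$$\Delta_2v^*(2,0)\to-\tfrac1{15},\qquad\Delta_2v^*(2,1)\to-\tfrac2{33}.$$

Since $2/33<1/16<1/15$, class 2 is rejected at $(2,0)$ and accepted at $(2,1)$ when $\lambda_1$ is large and $\lambda_2$ is then taken small.

## 5. Justifications of the Remaining Results

### 5.1 Proof of Lemma 3.3

Write $g=g_k$, $G=G_k$ and $g^-=\max\{-g,0\}$. By (1), $G$ is non-increasing in both coordinates, and $G(x+e_i)\le G(x+e_j)$ on $S_{n-1}$. In particular $\Delta_rT_kv=\Delta_rv+\Delta_rG\le\Delta_rv$.

For any $v$ we have $Bv(x)=g(x)-g(x+e_j)$ and $U_iv(x)=g(x+e_j)-g(x+e_i)$. This gives the identities

$$BT_kv(x)=\big[g^-(x+e_j)-g^-(x)\big]+\big[G(x+e_i)-G(x+e_i+e_j)\big],\tag{11}$$

$$U_iT_kv(x)=\big[g^-(x+e_i)-g^-(x+e_j)\big]+\big[G(x+e_i+e_j)-G(x+2e_i)\big].\tag{12}$$

For $v\in\mathcal A$ all four brackets are nonnegative.

The first bracket of (11) is at most $Bv(x)$. The second is at most $Bv(x+e_i)$ if $|x|<n-2$, and equals $g^+(x+e_i)$ if $|x|=n-2$. If the first is positive, then $g(x+e_i)\le g(x+e_j)<0$ and the second vanishes. This proves (2).

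It remains to consider

$$U_jT_kv(x)=U_jv(x)+G(x+e_j)-G(x+2e_j)-G(x+e_i)+G(x+e_i+e_j).$$

If $G(x+2e_j)=0$, this is at least $U_jv(x)\ge0$. Otherwise $|x|<n-2$ and $G(x+e_j)-G(x+2e_j)=Bv(x+e_j)$. The expression is then at least

$$U_jv(x)+Bv(x+e_j)-Bv(x+e_i)=U_jv(x+e_i)\ge0 .\qquad\square$$

### 5.2 Proof of Theorem 3.2

By Remark 2.1 we may take $h=0$ and $l_i=r_i$. For a function $v$ write $c_i=-\Delta_iv$ and $d=c_1-c_2$, so that $g_i=r_i-c_i$. Let $A=B+U_1=-\Delta_1\Delta_1$ and $W=U_1+U_2$. Then

$$U_1v(x)=d(x+e_1)-d(x),\qquad Wv(x)=d(x+e_1)-d(x+e_2).$$

Put $\psi(z)=r_1+(r_2-r_1)E_n/E_z$. This function is increasing, with $\psi(n)=r_2$, and (8) gives $\psi(n-1)\le r_2-2r_1$. From (7), for $0\le z<n$,

$$\lambda_2\big(\psi(z+1)-\psi(z)\big)=\mu_1\big(\psi(z)-r_1\big)+\mu_1z\big(\psi(z)-\psi(z-1)\big).\tag{13}$$

Let $\mathcal C$ be the closed set of functions satisfying

$$c_2\ge0,\quad d\ge0,\quad Bv\ge0,\quad Av\ge0,\quad U_1v\ge-2r_1,\quad Wv\ge-2r_1\tag{14}$$

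and $c_2(x)\le\psi(|x|)$. It contains $0$. Fix $v\in\mathcal C$. We show that $Tv\in\mathcal C$.

**Step One: $T_2v$ satisfies (14), and $-\Delta_2T_2v(x)\le\psi(|x|+1)$.** Since $g_2\ge2r_1>0$, we have $T_2v(x)=v(x+e_2)$ on $S_{n-1}$. Hence only differences involving full states need checking. For $|x|=n-1$,

$$-\Delta_2T_2v(x)=r_2,\qquad-\Delta_1T_2v(x)=r_2+d(x).$$

For $|x|=n-2$,

$$BT_2v(x)=g_2(x+e_2)\ge2r_1,\qquad U_1T_2v(x)=WT_2v(x)=Wv(x)\ge-2r_1 .$$

Adding these gives $AT_2v(x)\ge0$.

**Step Two: $T_1v$ satisfies (14), and $-\Delta_2T_1v(x)\le\psi(|x|)$.** Write $g=g_1$ and $G=G_1$. Both are non-increasing in each coordinate. Therefore

$$c_2\le-\Delta_2T_1v\le c_2+(r_1-c_1)^+\le\max\{c_2,r_1\}.$$

Comparing the same action in the two states and using $d\ge0$ gives $T_1v(x+e_2)\ge T_1v(x+e_1)$. Identity (11) gives $BT_1v\ge0$, and the sum of (11) and (12) gives $AT_1v\ge0$.

For $U_1$ we use (12). If $G(x+2e_1)=0$, then $U_1T_1v(x)\ge\min\{0,U_1v(x)\}$. Otherwise $g(x+e_1)\ge g(x+2e_1)>0$, and there are two cases.

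* If $g(x+e_2)\ge0$, then $U_1T_1v(x)\ge U_1v(x+e_1)$.
* If $g(x+e_2)<0$, then $U_1T_1v(x)\ge g(x+e_2)-g(x+2e_1)\ge U_1v(x)$.

For $W$ we have

$$WT_1v(x)=Wv(x)+2G(x+e_1+e_2)-G(x+2e_1)-G(x+2e_2).$$

This is at least $Wv(x)$ if $G(x+2e_1)=G(x+2e_2)=0$, and at least $Wv(x+e_1)$ if both are positive.

If only $G(x+2e_2)$ is positive, it is at least $-d(x+e_2)+c_1(x+2e_2)-r_1\ge-r_1$. Here we used $d(x+e_2)\le c_1(x+e_2)\le c_1(x+2e_2)$.

If only $G(x+2e_1)$ is positive, it is at least

$$Wv(x)+U_1v(x+e_1)=d(x+2e_1)-d(x+e_2)\ge-d(x+e_2).$$

In this case

$$d(x+e_2)=v(x+2e_2)-v(x+e_1+e_2)\le v(x)-v(x+2e_1)\le2c_1(x+2e_1)<2r_1 .$$

**Step Three: departures.** By Lemma 3.4, $-\Delta_2Qv$, $BQv$ and $AQv$ are nonnegative. Moreover,

$$(\Delta_2-\Delta_1)Qv=(Q-\mu_1)d+\delta c_2\ge0,\qquad U_1Qv\ge-2r_1\gamma,$$

$$WQv=(Q-2\mu_2)Wv+2\delta U_1v\ge-2r_1\gamma .$$

Together with Steps One and Two, this shows that $Tv$ satisfies (14). With $z=|x|$,

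$$-(\alpha+\Lambda+\gamma)\Delta_2Tv(x)\le(\lambda_1+\gamma-\mu_2)\psi(z)+\lambda_2\psi(z+1)-\mu_1z\big(\psi(z)-\psi(z-1)\big).$$

By (13) the right side is at most $(\alpha+\Lambda+\gamma)\psi(z)$. Thus $Tv\in\mathcal C$, and so $v^*\in\mathcal C$. For $v^*$ we have $g_2>0$, and $g_1$ is non-increasing in both coordinates. This proves the theorem. □

### 5.3 Lemma 5.1 and Its Proof

Both counterexamples start from a two-stream model in which class $i$ has penalty $0$ and arrival rate $\lambda\to\infty$. Write $u=-v^*$ and use the coordinates $z=|x|$ and $y=x_j$. Put

$$m(z,y)=\mu_i(z-y)+\mu_jy,\qquad\nu(z,y)=\lambda\big(u(z,y)-u(z+1,y)\big)^+,$$

with $\nu(n,y)=0$. Let $f=-h-\lambda_j(T_jv^*-v^*)$. The optimality equation becomes

$$\big(\alpha+m(z,y)\big)u(z,y)=f(z,y)-\nu(z,y)+\mu_i(z-y)u(z-1,y)+\mu_jy\,u(z-1,y-1).\tag{15}$$

In the limit, the controller fills the channel to one of two adjacent levels and pays the smaller of two cost rates. This minimum need not be convex in $y$.

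**Lemma 5.1** *Let $2\le N<n$. Suppose that, along a sequence $\lambda\to\infty$ and for $y=0,1,2$, there are finite limits*

$$u(N,y)\to\xi_y,\quad u(N+1,y)\to\eta_y,\quad f(N+1,y)\to q_y,\quad\nu(N,y)\to p_y-\Gamma_y,$$

*where $\Gamma_y=\alpha\xi_y+\mu_jy(\xi_y-\xi_{y-1})$. Then*

$$\Gamma_y=\min\{p_y,q_y\},\qquad\eta_y-\xi_y=\frac{q_y-\Gamma_y}{\alpha+m(N+1,y)},\qquad\xi_0-2\xi_1+\xi_2=\frac{\Gamma_0-2\Gamma_1+\Gamma_2}{\alpha+2\mu_j}.$$

**Proof.** The second formula is the limit of (15) at $(N+1,y)$, and the third follows from the definition of $\Gamma_y$. Since $\nu\ge0$, we have $\Gamma_y\le p_y$. Since $\nu(N,y)$ is bounded, $\eta_y\ge\xi_y$, and so $\Gamma_y\le q_y$. If $\Gamma_y<p_y$, then eventually $u(N,y)>u(N+1,y)$. In that case $\eta_y=\xi_y$ and $\Gamma_y=q_y$. □

### 5.4 Proof of Theorem 3.3

Take

$$h=z-(n-1),\qquad L=\alpha+m(n,2),\qquad\lambda_j=1/\lambda,\qquad l_j=L\lambda^2 .$$

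Then $f(n,y)=L\lambda-1$, and for $z<n$,

$$f(z,y)=n-1-z+\lambda^{-1}\min\{u(z+1,y+1)-u(z,y),\ L\lambda^2\}.$$

**Step One: bounds.** Since $h\le1$ and the penalties are nonnegative, $u\ge-1/\alpha$. The function

$$\bar u=\alpha^{-1}\big(n+L/\alpha+L\lambda\mathbf 1_{\{z=n\}}\big)$$

satisfies $T(-\bar u)\ge-\bar u$, as one sees by rejecting class $i$ and accepting class $j$. Hence $u\le\bar u$, and $u$ is bounded on $\{z<n\}$ uniformly in $\lambda$.

Now (15) gives $u(n,y)=L\lambda/(\alpha+m(n,y))+O(1)$. Therefore

$$f(z,y)\to n-1-z\quad(z\le n-2),\qquad f(n-1,y)\to q_y\equiv\frac L{\alpha+m(n,y+1)}.$$

By (15), $\nu$ is bounded on $\{z\le n-2\}$. Pass to a subsequence along which $u\to\hat u$ on $\{z<n\}$ and $\nu\to\hat\nu$ on $\{z\le n-2\}$. For $z\le n-2$ we then have $\hat u(z,y)\le\hat u(z+1,y)$, and $\hat\nu(z,y)=0$ whenever this inequality is strict.

**Step Two: for $y=0,1,2$, the value $\hat u(z,y)$ is a constant $\xi_y$ on $y\le z\le n-2$.** We use induction on $y$. In this range of $z$, the limit of (15) is

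$$(\alpha+\mu_jy)\hat u(z,y)-\mu_jy\,\xi_{y-1}=n-1-z-\hat\nu(z,y)-\mu_i(z-y)\big(\hat u(z,y)-\hat u(z-1,y)\big).$$

Suppose that $z\le n-3$ is the least index with $\hat u(z,y)<\hat u(z+1,y)$. The right side equals $n-1-z$ at $z$ and is at most $n-2-z$ at $z+1$. The left side increases, which is a contradiction.

**Step Three: conclusion.** The last display at $z=n-2$ gives $\hat\nu(n-2,y)=1-\Gamma_y$. So Lemma 5.1 applies with $N=n-2$ and $p_y=1$. We have

$$q_0=\frac L{L+\mu_i-\mu_j},\qquad q_1=1,\qquad q_2=\frac L{L+\mu_j-\mu_i}.$$

One of $q_0,q_2$ equals $L/(L+\delta)$, and the other exceeds $1$. Since $n\ge4$, the states $0,e_j,2e_j$ all have $z\le n-2$. Thus

$$\Delta_j\Delta_jv^*(0)\to-(\xi_0-2\xi_1+\xi_2)=\frac{\delta}{(L+\delta)(\alpha+2\mu_j)}>0 .$$

This proves part 1.

For part 2 take $j=1$, so that $q_0<1<q_2$. Then $\hat\nu(n-2,0)>0$ and $\eta_2>\xi_2$. For large $\lambda$ in the subsequence, class 2 must therefore be accepted at $x=(0,n-2)$ and rejected at $x=(2,n-4)$. Under (P1) this forces $a_2(0)-a_2(2)\ge3$, contrary to (P3).

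For part 3 fix $\lambda$ with $\Delta_jv^*(0)<\Delta_jv^*(e_j)$. Add a third stream, of class $j$, with rate $0$ and penalty

$$l_3=-\tfrac12\big(\Delta_jv^*(0)+\Delta_jv^*(e_j)\big).$$

This leaves $v^*$ unchanged, and $g_3(0)<0<g_3(e_j)$. By Lemma 3.1 both inequalities persist for small $\lambda_3>0$.

The final equivalence follows from part 2 and Remark 3.1. □

### 5.5 Proof of Theorem 3.4

Condition (9) forces $n\ge4$, so we may assume $n\ge4$ in both cases. Put $N=n-1$, $\theta=\mu_j/\mu_i$ and

$$\sigma(z,y)=\frac{z!\,\mu_i^{z-y}\mu_j^{y}}{N!\,\mu_i^{N-1}\mu_j}.$$

Then $\sigma(N,y)=\theta^{y-1}$, $\sigma(N-1,0)=1/(N\mu_j)$, and for $z\ge1$,

$$\sigma(z,y)=\mu_i(z-y)\sigma(z-1,y)+\mu_jy\,\sigma(z-1,y-1).\tag{16}$$

Take $\lambda_j=0$ for the moment, and let

$$h=-s\mathbf 1_{\{z=0\}}-\mathbf 1_{\{z=n\}},\qquad s=\sigma(0,0)\lambda^N .$$

This is a concave function of $|x|$, so $h\in\mathcal A$. Here $f=-h$.

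**Step One: bounds.** Define $\bar u(z)$ by

$$\bar u(z)-\bar u(z+1)=\frac{s\gamma^z}{\lambda^{z+1}}\quad(0\le z\le N),\qquad\alpha\bar u(n)=1+\frac{s\gamma^{n}}{\lambda^{n}}.$$

Accepting class $i$ whenever possible and using $m\le\gamma$ shows that $T(-\bar u)\ge-\bar u$. Hence $0\le u\le\bar u$. It follows that $u(z,y)=O(\lambda^{N-1-z})$ for $z\le N-1$, and that $u$ is bounded for $z\ge N-1$.

**Step Two: the levels below $N$.** We claim that

$$\nu(z,y)=\lambda^{N-z}\big(\sigma(z,y)+o(1)\big),\qquad 0\le y\le z\le N-1 .$$

For $z=0$ this follows from (15) and Step One. If it holds at level $z$, then $\nu(z,y)>0$ for large $\lambda$, and so

$$u(z,y)-u(z+1,y)=\lambda^{N-1-z}\big(\sigma(z,y)+o(1)\big).\tag{17}$$

When $z\le N-2$, the term $u(z+1,y)$ is of lower order, so (17) gives the leading term of $u(z,y)$. Substituting this in (15) and using (16) proves the claim at level $z+1$. In particular, (17) holds at $z=N-1$:

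$$u(N-1,y)-u(N,y)\to\sigma(N-1,y).$$

**Step Three: conclusion.** Pass to a subsequence along which $u(N,y)\to\xi_y$ and $u(n,y)\to\eta_y$ for $y=0,1,2$. By (15), (16) and Step Two, $\nu(N,y)\to\sigma(N,y)-\Gamma_y$. Lemma 5.1 therefore applies, and $\Gamma_y=\min\{\theta^{y-1},1\}$.

Let $x=(n-2)e_i$. The states $x$, $x+e_j$ and $x+2e_j$ have coordinates $(N-1,0)$, $(N,1)$ and $(n,2)$. Hence

$$-\Delta_j\Delta_jv^*(x)\to\frac{\Gamma_0-2\Gamma_1+\Gamma_2}{\alpha+2\mu_j}+\frac1{(n-1)\mu_j}+\frac{1-\Gamma_2}{\alpha+m(n,2)}.\tag{18}$$

If $j=2$, then $(\Gamma_0,\Gamma_1,\Gamma_2)=(\mu_1/\mu_2,1,1)$, and the limit equals

$$\frac1{\mu_2}\Big(\frac1{n-1}-\frac\delta{\alpha+2\mu_2}\Big).$$

This is negative by (9).

If $j=1$, then $(\Gamma_0,\Gamma_1,\Gamma_2)=(1,1,\mu_1/\mu_2)$. The first term of (18) is a negative constant and the other two are $O(1/n)$. So the limit is negative for large $n$.

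In either case, fix $\lambda$ with $\Delta_jv^*(x)<\Delta_jv^*(x+e_j)$. Since $\lambda_j=0$, the function $v^*$ does not depend on $l_j$. We may therefore choose $l_j$ so that $g_j(x)<0<g_j(x+e_j)$. By Lemma 3.1 these inequalities persist for small $\lambda_j>0$. □

## 6. Concluding Remarks and Future Research

With at least four servers, a common service rate is exactly the case in which the structure of [2] holds for all admissible data. For unequal rates, the curvature condition (6) restores all of it. We have shown (6) to be necessary only in the setting of Example 4.1.

Three questions are not settled here.

1. Does (P1) hold for all parameters in the two-stream model with linear payments? Theorem 3.2 covers the region (8), and Theorem 3.3 shows that a general proof cannot rest on concavity in both coordinates.
2. Is (9) the exact boundary for (P1) for the faster class in the two-stream model?
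3. What structure remains when the payment depends nonlinearly on three or more populations? This question was raised in [2].
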